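\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{property}[thm]{Property}
\newcommand{\best}{\operatorname{best}}
\newcommand{\Reach}{\operatorname{Reach}}
\newcommand{\Os}{\mathcal{O}^{*}}

\title{Finding all acyclic integer flows in output-polynomial time and ranking them under conservative costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integer flow is \emph{acyclic} if no directed cycle carries flow on all of its arcs. Acyclic flows generalize loopless paths and are known in network reliability as \emph{$d$-minimal paths}. We show that they can be listed in time polynomial in the input and almost linear in their number. If no directed cycle has negative cost, they can also be ranked: for every $0<\varepsilon\le 1$, the $K$ best acyclic flows of a network with $m$ arcs can be found in time $K^{1+\varepsilon}(2m+1)^{\log_2(1/\varepsilon)}$, up to a fixed polynomial in the input length. The usual partitioning of the solution space leads to NP-complete sub-problems here. We prove instead that each further acyclic flow results from one minimum cost flow computation in which parts of at most two better acyclic flows, and at most one more arc, are fixed. A second algorithm needs only polynomial space. Its delay is quasi-polynomial in general and polynomial for every fixed flow value. As a byproduct, the $K$ best vertices of a possibly degenerate flow polytope can be found, for arbitrary linear costs and fixed $\varepsilon>0$, in time $K^{1+\varepsilon}$ times a polynomial.
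\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a directed graph with $n$ nodes and $m$ arcs, with capacities and costs on the arcs and balances at the nodes. Many applications ask for a list of good integer flows rather than a single optimal one. Hamacher~\cite{Hamacher} and Sede\~no-Noda and Espino-Mart\'in~\cite{Sedeno} find the $K$ best integer flows in polynomial time per flow. K\"onen, Schmidt and Spisla~\cite{KSS} need $\mathcal{O}(n^3)$ time per flow, and only $\mathcal{O}(m+n)$ per flow to list all optimal ones, in both cases after preprocessing.

Such a list may contain almost no real alternatives. Adding a unit of flow around a directed cycle gives a new solution that transports nothing new. A few cheap cycles suffice to fill the list with exponentially many copies of one routing that differ only in idle circulation. The flows without this defect are the \emph{acyclic} ones, whose support contains no directed cycle. They are exactly the componentwise minimal flows.

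For one unit of flow, the acyclic flows are the loopless paths, which have been ranked in polynomial time per path since Yen~\cite{Yen}; see~\cite{Eppstein} for a survey. For $d$ units and unit capacities, they are the minimal subgraphs that contain $d$ arc-disjoint paths from the source to the sink. For general capacities, they are the minimal capacity vectors that can carry $d$ units. Under the name \emph{$d$-minimal paths}, these vectors are the standard input for evaluating the reliability of a multistate flow network, and their generation has been studied for four decades~\cite{Xue,LinJaneYuan,Yeh,BaiZuoTian}. Acyclicity is also a physical requirement in potential-based networks~\cite{HabeckPfetsch}.

The methods for $d$-minimal paths that we know of produce candidates and then discard duplicates and candidates with cycles. The number of candidates can be exponential in the size of the output. We are not aware of an earlier algorithm that is polynomial in the input and the number of acyclic flows when the flow value is part of the input, even if costs are ignored. The partitioning approach of~\cite{Yen,Lawler,Hamacher,KSS} does not carry over: already for two units, it is NP-complete to decide whether a path starting at the source extends to an acyclic flow (Theorem~\ref{thm:hard}).

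We nevertheless obtain an output-polynomial algorithm, and its dependence on the output is almost linear. Throughout, $\Os$ hides one fixed polynomial in the encoding length of the input, which does not depend on $K$ or $\varepsilon$. The \emph{flow value} $\phi$ is the sum of the positive balances.

\begin{thm}\label{thm:main}
Consider a network with integer data, flow value $\phi\ge1$ and conservative costs, i.e., without a directed cycle of negative cost. Let $\mu=\min\{n,\phi\}$.
\begin{itemize}
\item[(a)] For every $0<\varepsilon\le1$, the $K$ best acyclic integer flows can be found in time
\[
\Os\bigl(K^{1+\varepsilon}\,(2m+1)^{\log_2(1/\varepsilon)}\bigr).
\]
\item[(b)] All acyclic integer flows of at most a given cost can be listed in polynomial space with delay $\Os\bigl((2m+1)^{\log_2\mu}\bigr)$. Without the space restriction, the $K$ best can be found in time $\Os\bigl(K(2m+1)^{\log_2\mu}\bigr)$.
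\end{itemize}
\end{thm}

Part (a) gives $\Os(K^2)$ for $\varepsilon=1$ and $\Os(K\,m^{\mathcal{O}(\log\log K)})$ for $\varepsilon=1/\log_2K$. Part (b) extends the polynomial time per solution of Yen's algorithm to every fixed flow value. With zero costs, both parts list all acyclic flows of an arbitrary network. Some assumption on the costs is needed for ranking, since otherwise finding the best acyclic flow includes the longest path problem.

The proof attaches $\mathcal{O}(m)$ \emph{parts} to each acyclic flow. Roughly, a part records the flow upstream of one arc. Arbitrary arcs cannot be fixed without creating cycles, but parts can: the best flow with prescribed parts is automatically acyclic. We show that the next flow in the ranking is determined by at most two parts of earlier flows. Trying all pairs takes quadratic time. To get below this, we pair only parts that occur often. A part that occurs rarely defines a much smaller sub-problem, to which the same argument applies.

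Several ingredients have well-known ancestors. Parts resemble the prime configurations of event structures~\cite{NPW}. Measuring progress along an order that depends on the target solution is the idea of proximity search~\cite{Proximity}. The separate treatment of frequent and rare objects is in the spirit of~\cite{AYZ}. Part (b) uses reverse search~\cite{AvisFukuda} and an evaluation order as in register allocation~\cite{SethiUllman}.

The method also applies to \emph{tree solutions}, the vertices of the flow polytope. Murty~\cite{Murty} proposed to rank them in order to solve fixed charge problems, and Christofides and Valls~\cite{Christofides} enumerate the optimal ones. The difficulty is degeneracy, since a vertex may have exponentially many bases and neighbors. Provan~\cite{Provan} lists all vertices in time quadratic in their total number; see~\cite{ElbassioniMakino} for related totally unimodular polyhedra. For arbitrary linear costs, we find the $K$ best vertices in time almost linear in $K$ (Theorem~\ref{thm:tree}).

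Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:parents} shows how a new acyclic flow arises from known ones. Section~\ref{sec:all} proves part (b) of Theorem~\ref{thm:main}, and Section~\ref{sec:kbest} proves part (a). Section~\ref{sec:further} treats minimal capacity vectors, infinite capacities and tree solutions.

\section{Minimum cost flows and acyclic flows}
\label{sec:prelim}

For standard facts on flows, see~\cite{AMO}. Let $D=(V,A)$ be a connected directed graph without loops, with $A=\{a_1,\dots,a_m\}$. Parallel and anti-parallel arcs are allowed. Each arc $a$ has an integer capacity $u_a\ge1$ and an integer cost $c_a$, and each node $i$ has an integer balance $b_i$. A \emph{flow} is an \emph{integer} vector $f$ with $0\le f\le u$ whose outflow minus inflow equals $b_i$ at every node $i$. Its cost is $c(f)=\sum_a c_af_a$. We assume that a flow exists.

It costs nothing to forbid cycles only within a subset of the arcs.

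\begin{definition}
Let $R\subseteq A$. A flow $f$ is \emph{$R$-acyclic} if $\{a\in R\mid f_a>0\}$ contains no directed cycle, and \emph{acyclic} if it is $A$-acyclic.
\end{definition}

We write $f\prec g$, and call $f$ \emph{better} than $g$, if $(c(f),f_{a_1},\dots,f_{a_m})$ is lexicographically smaller than $(c(g),g_{a_1},\dots,g_{a_m})$. This is a total order on $\mathbb{R}^A$ that is compatible with addition. The \emph{$K$ best} flows of a class are its first $K$ members in this order, or all members if there are fewer.

The difference $g-f$ of two flows is a sum of signed incidence vectors of cycles, each of which has the sign of $g-f$ wherever it is non-zero~\cite{AMO}. If $g\prec f$, then one of the summands is $\prec0$. This gives the following.

\begin{property}\label{prop:cycle}
If $g\prec f$ are flows, then there is $z\in\{-1,0,1\}^A$ such that $f+z$ is a flow, lies componentwise between $f$ and $g$, and is better than $f$.
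\end{property}

A \emph{partial flow} $Q$ assigns integers to some of the arcs, and $\{a\mapsto t\}$ assigns $t$ to the single arc $a$. A flow \emph{agrees} with $Q$ if it takes the assigned values. Let $\best(Q)$ be the best of \emph{all} flows that agree with $Q$, acyclic or not. It is undefined if there is no such flow, in particular if $Q$ is a union of contradictory assignments.

\begin{lem}\label{lem:best}
One minimum cost flow computation finds $\best(Q)$ or shows that it is undefined.
\end{lem}
\begin{proof}
Give $a_k$ the cost $c'_{a_k}=2^mc_{a_k}+2^{m-k}$. For $z\in\{-1,0,1\}^A$, we have $z\prec0$ if and only if $c'(z)<0$. By Property~\ref{prop:cycle}, a flow that minimizes $c'$ among those agreeing with $Q$ is therefore $\best(Q)$.
\end{proof}

We refer to such a computation as a \emph{call}. It takes polynomial time, for instance with Orlin's algorithm~\cite{Orlin}. Asking for an \emph{acyclic} flow that agrees with $Q$ is much harder, even for the path prefixes on which Yen's algorithm branches.

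\begin{thm}\label{thm:hard}
Given a network with unit capacities, a source $s$ with $b_s=2$, a sink $t$ with $b_t=-2$ and all other balances zero, and a path of two arcs starting at $s$, it is NP-complete to decide whether some acyclic flow uses both arcs.
\end{thm}

The proof is in the appendix.

\section{Getting from two acyclic flows to a third}
\label{sec:parents}

We first identify partial flows that can be fixed safely. We describe them in a form that will also cover tree solutions.

\begin{definition}
A \emph{scheme} is a finite set of \emph{slots}. Each slot \emph{reads} at most one arc, and each arc is read by some slot. For every flow $f$, each slot has at most two other slots as its \emph{predecessors}. If the slot reads $a$, these depend only on whether $f_a=0$, $0<f_a<u_a$ or $f_a=u_a$. If it reads no arc, they do not depend on $f$.

The digraph $G_f$ has an edge from each slot to each of its predecessors. The flow $f$ is \emph{well-founded} if $G_f$ has no directed cycle.
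\end{definition}

A set $U$ of slots is \emph{closed} for $f$ if no edge of $G_f$ leaves $U$ and $U$ contains no cycle of $G_f$. Let $f|U$ be the restriction of $f$ to the arcs read by slots in $U$. The definition immediately gives:

\begin{property}\label{prop:same}
If $U$ is closed for $f$ and the flow $g$ agrees with $f|U$, then each slot of $U$ has the same predecessors in $G_g$ as in $G_f$. In particular, $U$ is closed for $g$.
\end{property}

\begin{definition}
A scheme is \emph{safe} if $\best(f|U)$ is well-founded for every flow $f$ and every set $U$ that is closed for $f$.
\end{definition}

Here $f$ itself need not be well-founded. Taking $U=\emptyset$ shows that the best flow is well-founded in every safe scheme.

\begin{lem}\label{lem:acyclic}
If $R$ contains no directed cycle of negative cost, then there is a safe scheme with $m$ slots whose well-founded flows are exactly the $R$-acyclic flows.
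\end{lem}
\begin{proof}
The slots are the arcs, and each reads itself. Arcs outside $R$ have no predecessors. For each node $j$, arrange the arcs of $R$ that enter $j$ in a list. The predecessors of $a=(i,j)\in R$ are, as far as they exist,
\begin{itemize}
\item[(1)] the arc just before $a$ in the list of $j$, and
\item[(2)] if $f_a>0$, the last arc in the list of $i$.
\end{itemize}
If $f_a>0$, then $a$ reaches the whole list of $i$ in $G_f$. Hence every arc of a directed cycle in $\{a\in R\mid f_a>0\}$ lies on a cycle of $G_f$. Conversely, a cycle of $G_f$ must use edges of type (2), since edges of type (1) only move towards the front of a list. An edge of type (2) passes from the list of $j$ to the list of $i$, where some arc $(i,j)\in R$ carries flow. These arcs form a closed directed walk. Thus well-founded and $R$-acyclic mean the same.

Now let $U$ be closed for $f$ and let $g=\best(f|U)$. Suppose that $g$ is positive on a directed cycle $C\subseteq R$. By Property~\ref{prop:same}, $U$ is closed for $g$, so no slot of $U$ lies on a cycle of $G_g$. Hence $C\cap U=\emptyset$. Removing one unit along $C$ gives a flow that still agrees with $f|U$, costs no more than $g$ and is componentwise smaller. It is better than $g$, a contradiction.
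\end{proof}

Given a safe scheme with slots $\rho_1,\dots,\rho_q$, we add \emph{auxiliary} slots $\tau_0,\dots,\tau_q$ that read no arc. The slot $\tau_0$ has no predecessors, and $\tau_k$ has the predecessors $\tau_{k-1}$ and $\rho_k$. This changes neither the well-founded flows nor the partial flows $f|U$ of closed sets, so the scheme remains safe. Every slot is now reachable from the \emph{top} slot $\tau_q$.

Until the end of Section~\ref{sec:kbest}, we fix a safe scheme extended in this way, with $p=2q+1=\mathcal{O}(m)$ slots. For acyclic flows, $p=2m+1$. Let $\Reach_f(J)$ be the set of slots reachable in $G_f$ from a slot or a set of slots $J$, including $J$ itself.

\begin{definition}
The \emph{part} of a well-founded flow $f$ at the slot $\sigma$ is the partial flow $P_\sigma(f)=f|\Reach_f(\sigma)$, labeled with $\sigma$.
\end{definition}

Each well-founded flow has exactly $p$ parts. The part at $\tau_0$ is empty, and the part at the top slot is the whole flow. Property~\ref{prop:same} shows that a part can be recognized in every flow that contains it:

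\begin{property}\label{prop:recognize}
If $f$ and $g$ are well-founded and $g$ agrees with $P_\sigma(f)$, then $P_\sigma(g)=P_\sigma(f)$.
\end{property}

Capacities may be large, so we cannot try all values on an arc. We call $0$, $1$, $u_a-1$ and $u_a$ the \emph{border values} of $a$. The next lemma shows that the other values can be reached in unit steps.

\begin{lem}\label{lem:step}
Let $w$ be well-founded, let $U$ be closed for $w$, and let $\sigma$ be a slot whose predecessors in $G_w$ lie in $U$. Suppose that
\[
\best(w|U)\ne w=\best\bigl(w|(U\cup\{\sigma\})\bigr).
\]
Then $\sigma$ reads an arc $a$ that no slot of $U$ reads. Moreover, if $w_a$ is not a border value, then for some $t\in\{w_a-1,w_a+1\}$ the flow $v=\best(w|U\cup\{a\mapsto t\})$ is well-founded and better than $w$, and $\sigma$ has the same predecessors in $G_v$ as in $G_w$.
\end{lem}
\begin{proof}
The first claim holds because the two partial flows differ. Apply Property~\ref{prop:cycle} to $\best(w|U)\prec w$. We obtain a flow $x=w+z\prec w$ that agrees with $w|U$. It cannot also agree with $w$ on $a$, so $t:=x_a$ equals $w_a\pm1$.

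If $w_a$ is not a border value, then both $w_a$ and $t$ lie strictly between $0$ and $u_a$. Hence all slots of $U\cup\{\sigma\}$ have the same predecessors in $G_x$ as in $G_w$, and this set is closed for $x$. Since the scheme is safe, $v=\best(x|(U\cup\{\sigma\}))$ is well-founded. Finally, $v\preceq x\prec w$ and $v_a=t$.
\end{proof}

\begin{definition}
A \emph{join} of two parts $P,P'$ is either $P\cup P'$ or $P\cup P'\cup\{a\mapsto t\}$, where $a$ is an arc and $t$ is a border value of $a$. If the slot of $P$ reads an arc, a \emph{shift} of $P$ is obtained by changing the value on this arc by $\pm1$.
\end{definition}

Two parts have at most $4m+1$ joins, and one part has at most two shifts. A \emph{context} is a finite sequence $\Gamma$ of parts. A well-founded flow \emph{has} $\Gamma$ if all members of $\Gamma$ are among its parts. Inside $\best(\cdot)$, the symbol $\Gamma$ stands for the union of its members.

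\begin{thm}\label{thm:parents}
Let $w$ be a well-founded flow that has the context $\Gamma$. Let $\mathcal{B}$ be the set of well-founded flows that have $\Gamma$ and are better than $w$, and suppose $\mathcal{B}\neq\emptyset$. Then $w=\best(\Gamma\cup Q)$, where
\begin{itemize}
\item[(i)] $Q$ is a shift of a part of a flow in $\mathcal{B}$, or
\item[(ii)] $Q$ is a join of two parts of $w$, each of which is also a part of some flow in $\mathcal{B}$.
\end{itemize}
\end{thm}
\begin{proof}
Call a slot $\sigma$ \emph{old} if $P_\sigma(w)$ is a part of a flow in $\mathcal{B}$. The slot $\tau_0$ is old, and the top slot is not. As $G_w$ has no cycle, there is a slot $\sigma$ that is not old although all of its predecessors are. Let $P$ and $P'$ be the parts of $w$ at these predecessors, where $\tau_0$ replaces a missing predecessor.

Let $U$ be the set of slots reachable in $G_w$ from the slots of $\Gamma$ and the predecessors of $\sigma$. Then
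\[
w|U=\Gamma\cup P\cup P'\qquad\text{and}\qquad w|(U\cup\{\sigma\})=\Gamma\cup P_\sigma(w).
\]
The flow $\best(\Gamma\cup P_\sigma(w))$ is well-founded because the scheme is safe. By Property~\ref{prop:recognize}, it has $\Gamma$ and the part $P_\sigma(w)$. Since $\sigma$ is not old, it is not better than $w$, so it equals $w$.

If $\best(w|U)=w$, then (ii) holds with $Q=P\cup P'$. Otherwise Lemma~\ref{lem:step} applies and $\sigma$ reads an arc $a$. If $w_a$ is a border value, then (ii) holds with $Q=P\cup P'\cup\{a\mapsto w_a\}$. If not, the lemma provides a flow $v$, which lies in $\mathcal{B}$ and satisfies $P_\sigma(v)=P\cup P'\cup\{a\mapsto w_a\pm1\}$. Then $Q=P_\sigma(w)$ is a shift of $P_\sigma(v)$, and (i) holds.
\end{proof}

For the empty context, this already gives an output-polynomial algorithm. Keep the parts of all flows found so far, and apply $\best$ to all of their shifts and joins. The best new well-founded flow among the results is the next one in the ranking. Finding $K$ flows takes $\mathcal{O}(K^2p^2m)$ calls.

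\section{The All Acyclic Flow Algorithm}
\label{sec:all}

Combining two earlier flows requires storing the output. In this section we derive each flow from a single earlier one, at the price of fixing more of its parts.

Let $w$ be well-founded. A \emph{chain} is a set of slots such that, of any two of them, one reaches the other in $G_w$. A slot is \emph{branching} if it has two predecessors.

\begin{lem}\label{lem:order}
Suppose that we are given $\omega\ge1$ chains that cover the branching slots of $G_w$, and let $\ell=2+\lfloor\log_2\omega\rfloor$. In polynomial time, we can order the slots so that every initial segment equals $\Reach_w(J)$ for a set $J$ of at most $\ell$ slots, and find these sets.
\end{lem}
\begin{proof}
We omit the index $w$. Let $\gamma(0)=1$ and $\gamma(r)=2+\lfloor\log_2r\rfloor$, so that $\gamma(r)=1+\gamma(\lfloor r/2\rfloor)$ for $r\ge1$. We prove the following claim by induction on $|X|$.

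\emph{Let $U$ be closed, let $\sigma$ be a slot, and suppose that $X=\Reach(\sigma)\setminus U$ meets at most $r$ of the chains. Then $X$ can be ordered so that every initial segment $Y$ satisfies $U\cup Y=U\cup\Reach(J)$ for some $J$ with $|J|\le\gamma(r)$.}

The empty segment is described by $J=\emptyset$. If $X\ne\emptyset$, then $\sigma\in X$. We put $\sigma$ last and describe the segment $X$ by $J=\{\sigma\}$. If $\sigma$ has no predecessor, we are done. If it has one, we apply the induction hypothesis to it.

Suppose that $\sigma$ has two predecessors $\sigma',\sigma''$. Then $\sigma$ lies in a chain, so $r\ge1$. Consider
\[
X'=\Reach(\sigma')\setminus(U\cup\Reach(\sigma'')),\qquad X''=\Reach(\sigma'')\setminus(U\cup\Reach(\sigma')).
\]
No slot of one of these sets reaches a slot of the other, so no chain meets both. By symmetry, we may assume that $X''$ meets at most $\lfloor r/2\rfloor$ chains. We first order $\Reach(\sigma')\setminus U$ by induction. We then order $X''$ by induction, with $U\cup\Reach(\sigma')$ in place of $U$, and add $\sigma'$ to the resulting sets $J$. These have at most $1+\gamma(\lfloor r/2\rfloor)=\gamma(r)$ elements.

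The lemma is the case where $U=\emptyset$ and $\sigma$ is the top slot. The two recursive steps order disjoint sets, so the construction takes polynomial time.
\end{proof}

Suppose that a cover by at most $\omega$ chains can be found in polynomial time for every well-founded flow. The \emph{successor list} of a well-founded flow $v$ consists of the flows
\[
\best\bigl(P_{\sigma_1}(v)\cup\dots\cup P_{\sigma_\ell}(v)\cup\{a\mapsto t\}\bigr),
\]
where $\sigma_1,\dots,\sigma_\ell$ are arbitrary slots, $a$ is an arc, and $t$ is $v_a-1$, $v_a+1$ or a border value of $a$. The list has $6mp^\ell$ positions, some of which may hold undefined or repeated entries.

\begin{lem}\label{lem:parent}
Given a well-founded flow $w\ne\best(\emptyset)$, we can compute in polynomial time a well-founded flow $v\prec w$ and a position at which $w$ occurs in the successor list of $v$.
\end{lem}
\begin{proof}
Let $U_0\subset\dots\subset U_p$ be the initial segments from Lemma~\ref{lem:order}. They are closed for $w$. Let $k$ be the least index with $\best(w|U_k)=w$. It exists because $w|U_p=w$, and $k\ge1$. Lemma~\ref{lem:step} applies to $U=U_{k-1}$ and the $k$-th slot, which reads an arc $a$.

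If $w_a$ is a border value, let $v=\best(w|U)$. Otherwise, let $v$ be the flow provided by Lemma~\ref{lem:step}, which we find by trying both values of $t$. In either case $v$ is well-founded, better than $w$, and agrees with $w|U$. We have $U=\Reach_w(J)$ with $|J|\le\ell$. By Property~\ref{prop:recognize}, $w|U$ is the union of the parts of $v$ at $J$. Padding $J$ with $\tau_0$ and choosing $a$ and the value $w_a$ gives the position.
\end{proof}

We fix a deterministic implementation and call its result the \emph{parent} and the \emph{position} of $w$. Algorithm~\ref{alg:all} is a reverse search on the resulting tree.

\begin{algorithm}[t]
\KwData{a safe scheme and a cost bound $W\ge c(\best(\emptyset))$}
\KwResult{all well-founded flows of cost at most $W$}
$v\leftarrow\best(\emptyset)$; $k\leftarrow0$; Print($v$)\;
\While{$v\neq\best(\emptyset)$ or $k<6mp^\ell$}{
 \eIf{$k<6mp^\ell$}{
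  $k\leftarrow k+1$; $w\leftarrow$ entry $k$ of the successor list of $v$\;
  \If{$w$ is well-founded, $c(w)\le W$, and $w$ has parent $v$ and position $k$}{
   $v\leftarrow w$; $k\leftarrow0$\;
   \lIf{the depth of $v$ is even}{Print($v$)}
  }
 }{
  \lIf{the depth of $v$ is odd}{Print($v$)}
  $(v,k)\leftarrow$ parent and position of $v$\;
 }
}
\caption{FindAllAcyclicFlows}\label{alg:all}
\end{algorithm}

\begin{thm}\label{thm:all}
Consider a safe scheme in which the branching slots of every well-founded flow can be covered by at most $\omega$ chains in polynomial time. Algorithm~\ref{alg:all} prints each well-founded flow of cost at most $W$ exactly once, in polynomial space and with delay $\Os(p^{\log_2\omega})$. The $K$ best well-founded flows can be found in time $\Os(Kp^{\log_2\omega})$.
\end{thm}
\begin{proof}
A parent is better than its child. So the well-founded flows of cost at most $W$ form a tree with root $\best(\emptyset)$, and the algorithm traverses this tree depth-first. The position test ensures that each child is entered once. Between iterations, only $v$, $k$ and the parity of the depth are stored.

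Printing alternately on entry and on exit is a device of Uno~\cite{Uno}. Every move that starts at odd depth prints a flow, so one of any two consecutive moves does. Between two moves, at most one successor list is scanned, which takes time $\Os(p^\ell)=\Os(p^{\log_2\omega})$.

For the last claim, keep an ordered set of candidates, initially $\{\best(\emptyset)\}$. Repeatedly remove and print the best candidate $v$, and insert all well-founded flows $w\succ v$ from its successor list. By Lemma~\ref{lem:parent}, the next flow of the ranking is always a candidate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Use the scheme of Lemma~\ref{lem:acyclic} with $R=A$. A branching slot is either auxiliary or an arc with positive flow. The auxiliary slots form one chain. The arcs entering a node form a chain, so $n+1$ chains suffice.

If $\phi<n$, decompose the acyclic flow into $\phi$ paths that carry one unit each. Every arc of such a path reaches the preceding one in $G_w$, so each path is a chain. Hence we may take $\omega=\mu+1\le2\mu$ in Theorem~\ref{thm:all}.
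\end{proof}

\section{Almost linear running time for the $K$ best acyclic flow problem}
\label{sec:kbest}

We return to Theorem~\ref{thm:parents} and avoid most of the joins. Among $K$ flows, at most $p\sqrt K$ parts occur $\sqrt K$ times or more, so we can afford to join all pairs of these. Suppose that the next flow $w$ needs a part $P$ that has occurred less often. Then $w$ is among the $\lceil\sqrt K\rceil$ best well-founded flows that have $P$. We put $P$ into the context and repeat the argument with $\sqrt K$ in place of $K$.

Fix a depth $\delta\ge0$ and define the thresholds
\[
K_0=K,\qquad K_{j+1}=\bigl\lceil\sqrt{K_j}\,\bigr\rceil\quad(0\le j<\delta),\qquad K_{\delta+1}=1.
\]
Then $K_\delta=\lceil K^{2^{-\delta}}\rceil$. For each context $\Gamma$ of length at most $\delta+1$, Algorithm~\ref{alg:kbest} maintains the number $N(\Gamma)$ of printed flows that have $\Gamma$. Only non-zero counters are stored. We write $(\Gamma,P)$ for $\Gamma$ with $P$ appended. Each context of length at most $\delta$ also has a set $H(\Gamma)$ of \emph{frequent} parts, which is initially empty.

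The candidates are kept in a set $B$. The operation Offer($Q$) computes $\best(Q)$ and inserts it into $B$ if it is defined, well-founded and worse than the flow printed last.

\begin{algorithm}[t]
\KwData{a safe scheme, a number $K$ and a depth $\delta$}
\KwResult{the $K$ best well-founded flows}
$B\leftarrow\{\best(\emptyset)\}$\;
\While{$B\ne\emptyset$ and fewer than $K$ flows have been printed}{
 $f\leftarrow$ ExtractBest($B$); Print($f$)\;
 \lFor{all contexts $\Gamma$ of $f$ of length at most $\delta+1$}{$N(\Gamma)\leftarrow N(\Gamma)+1$}
 \For{$j=0,\dots,\delta$, all contexts $\Gamma$ of $f$ of length $j$, and all parts $P$ of $f$}{
  \lFor{all shifts $Q$ of $P$}{Offer($\Gamma\cup Q$)}
  \If{$N(\Gamma)<K_j$ and $N(\Gamma,P)\ge K_{j+1}$ and $P\notin H(\Gamma)$}{
   $H(\Gamma)\leftarrow H(\Gamma)\cup\{P\}$\;
   \lFor{all $P'\in H(\Gamma)$ and all joins $Q$ of $P,P'$}{Offer($\Gamma\cup Q$)}
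  }
 }
}
\caption{FindKBestAcyclicFlows}\label{alg:kbest}
\end{algorithm}

\begin{lem}\label{lem:correct}
Algorithm~\ref{alg:kbest} prints the $K$ best well-founded flows in order.
\end{lem}
\begin{proof}
The first flow is correct. Suppose that the $k$ best well-founded flows have been printed and processed, where $1\le k<K$, and let $w$ be the next one. All members of $B$ are well-founded and worse than the flow printed last. It thus suffices to show that some Offer has computed $w$.

Call a context $\Gamma$ of length $j\le\delta$ \emph{small} if $w$ has $\Gamma$ and $1\le N(\Gamma)<K_j$. The empty context is small. Let $\Gamma$ be a small context of maximum length $j$, and apply Theorem~\ref{thm:parents}. The set $\mathcal{B}$ in that theorem consists of the printed flows that have $\Gamma$, and it is not empty.

In case (i), the required shift was offered in the context $\Gamma$ when the corresponding flow of $\mathcal{B}$ was processed.

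In case (ii), let $P$ be either of the two parts. Then $w$ has $(\Gamma,P)$ and $N(\Gamma,P)\ge1$. We claim that $N(\Gamma,P)\ge K_{j+1}$. For $j=\delta$, this holds because $K_{\delta+1}=1$. For $j<\delta$, it holds because $(\Gamma,P)$ would otherwise be a longer small context. Consider the iteration in which $N(\Gamma,P)$ reached $K_{j+1}$. Counters never decrease, so $N(\Gamma)<K_j$ held at that time, and $P$ was put into $H(\Gamma)$. Hence both parts lie in $H(\Gamma)$, and all of their joins were offered in the context $\Gamma$ when the later one was inserted.
\end{proof}

\begin{lem}\label{lem:calls}
Algorithm~\ref{alg:kbest} makes $\mathcal{O}(K^{1+2^{-\delta}}p^{\delta+2}m)$ calls.
\end{lem}
\begin{proof}
Consider the final values of the counters and sets, and a context $\Gamma$ of length $j\le\delta$. It causes at most $2pN(\Gamma)$ calls for shifts.

Let $N'=\min\{N(\Gamma),K_j\}$. Every part in $H(\Gamma)$ belongs to at least $K_{j+1}$ of the first $N'$ printed flows that have $\Gamma$. Each flow has $p$ parts, so $|H(\Gamma)|\le pN'/K_{j+1}$. Therefore
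\[
|H(\Gamma)|^2\le p^2N(\Gamma)\,\frac{K_j}{K_{j+1}^2}\le p^2N(\Gamma)K_\delta,
\]
because the fraction is at most $1$ for $j<\delta$ and equals $K_\delta$ for $j=\delta$. Each pair from $H(\Gamma)$ causes at most $4m+1$ calls. Hence $\Gamma$ causes $\mathcal{O}(mp^2K_\delta N(\Gamma))$ calls in total.

Each printed flow has exactly $p^j$ contexts of length $j$. So the sum of $N(\Gamma)$ over all contexts of length at most $\delta$ is at most $K(1+p+\dots+p^\delta)\le2Kp^\delta$. The claim follows from $K_\delta\le2K^{2^{-\delta}}$.
\end{proof}

\begin{thm}\label{thm:kbest}
For a safe scheme with $p=\mathcal{O}(m)$ slots, auxiliary slots included, and every $0<\varepsilon\le1$, the $K$ best well-founded flows can be found in time $\Os(K^{1+\varepsilon}p^{\log_2(1/\varepsilon)})$.
\end{thm}
\begin{proof}
We may assume $2\le K\le\prod_a(u_a+1)$, so that $\log K$ is polynomial in the input length. We may also assume $\varepsilon\ge1/\log_2K$, since this value already gives $K^\varepsilon=2$. Run Algorithm~\ref{alg:kbest} with $\delta=\lceil\log_2(1/\varepsilon)\rceil$. Store the counters, the sets $H(\Gamma)$ and the set $B$ in balanced search trees. Each access then takes polynomial time, as does each call and each test for a cycle in $G_f$. There are $\mathcal{O}(Kp^{\delta+1})$ counter updates, and Lemmas~\ref{lem:correct} and~\ref{lem:calls} complete the proof.
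\end{proof}

Together with Lemma~\ref{lem:acyclic}, this proves Theorem~\ref{thm:main}(a). The same bound holds for $R$-acyclic flows whenever $R$ contains no directed cycle of negative cost.

\subsection{Remarks}

The number of flows need not be known in advance. To list all $F$ well-founded flows of cost at most $W$, run the algorithm with $K=1,2,4,\dots$ until it finds fewer than $K$ flows or one of larger cost, and suppress repeated output. This takes time $\Os((F+1)^{1+\varepsilon}p^{\log_2(1/\varepsilon)})$. Taking $W$ to be the optimal cost gives all optimal acyclic flows, and zero costs give all acyclic flows.

Unlike Algorithm~\ref{alg:all}, Algorithm~\ref{alg:kbest} may use as much space as time. In both algorithms, the bound on the number of calls is independent of the size of the capacities and costs.

\section{Minimal capacity vectors, infinite capacities and tree solutions}
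\label{sec:further}

We first state the consequence for reliability and connectivity, where undirected edges are common. Consider a network with arcs and undirected edges. An integer vector $0\le y\le u$ is \emph{sufficient} if the balances can be routed with capacities $y$. For one source with balance $d$ and one sink, the componentwise minimal sufficient vectors are the $d$-minimal paths. Their description by acyclic flows is known~\cite{Yeh}; we include the short argument.

\begin{cor}\label{cor:dmp}
For non-negative integer weights $c$ and every fixed $\varepsilon>0$, the $K$ minimal sufficient vectors $y$ of least weight $\sum_e c_ey_e$ can be found in time $K^{1+\varepsilon}$ times a polynomial in the input length. In particular, this holds for the inclusion-minimal edge sets that contain $d$ edge-disjoint $s$-$t$ paths in a directed or undirected graph, where $d$ is part of the input.
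\end{cor}
\begin{proof}
Replace each undirected edge by two opposite arcs with its capacity and weight. The \emph{load} of an edge is the total flow on its arcs. An acyclic flow uses at most one of two opposite arcs, so its load vector is at most $u$. Every minimal sufficient vector is the load vector of a flow. This flow is acyclic, since removing a cycle would lower the loads.

Conversely, let $f$ be acyclic and let $g$ be a flow whose loads are at most those of $f$. Let $S$ be an initial segment of a topological order of the support of $f$. Under $f$, the edges between $S$ and its complement have total load $\sum_{i\in S}b_i$. As $g$ must send this amount out of $S$, it coincides with $f$ on these edges. Every edge used by $f$ crosses such a cut, so $g=f$.

Thus the acyclic flows correspond bijectively to the minimal sufficient vectors, with cost equal to weight, and Theorem~\ref{thm:main}(a) applies.
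\end{proof}

The algorithm of~\cite{KSS} assumes finite capacities, since otherwise there may be infinitely many optimal flows. In that case we can list a smallest set of flows from which all others arise by adding cycles.

\begin{cor}
Let $R$ be the set of arcs of infinite capacity, and suppose that an optimal flow exists. The optimal flows are exactly the sums of an optimal $R$-acyclic flow and a non-negative integer combination of directed zero cost cycles in $R$. No optimal $R$-acyclic flow can be omitted from this description. If there are $F$ of them, they can be listed in time $F^{1+\varepsilon}$ times a polynomial, for every fixed $\varepsilon>0$.
\end{cor}
\begin{proof}
Since an optimum exists, $R$ contains no directed cycle of negative cost. Removing directed cycles in $R$ from an optimal flow ends with an $R$-acyclic flow, and optimality forces each removed cycle to have cost zero. Conversely, adding such cycles preserves feasibility and optimality. A flow to which a cycle in $R$ has been added is not $R$-acyclic, so none of the $R$-acyclic flows is redundant.

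The restriction of an $R$-acyclic flow to $R$ decomposes into paths of total value at most $\phi+\sum_{a\notin R}u_a$. We may therefore replace the infinite capacities by this number plus one and apply Lemma~\ref{lem:acyclic} and Section~\ref{sec:kbest}.
\end{proof}

We close with tree solutions, again for finite capacities. An arc is \emph{free} if $0<f_a<u_a$. The vertices of the flow polytope are integral. They are exactly the flows whose free arcs contain no undirected cycle~\cite{AMO}. We count each vertex once, however many spanning trees represent it.

\begin{thm}\label{thm:tree}
For arbitrary integer costs and every $0<\varepsilon\le1$, the $K$ best vertices of the flow polytope can be found in time $\Os\bigl(K^{1+\varepsilon}(12m+1)^{\log_2(1/\varepsilon)}\bigr)$. No non-degeneracy assumption is needed.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:kbest}, it suffices to give a safe scheme with $6m$ slots whose well-founded flows are the vertices. Number the arcs incident to each node, regardless of direction. For the $k$-th arc $a$ at node $i$, create the following three slots. Predecessors with an index out of range are omitted.
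\begin{itemize}
\item $\mathsf{left}(i,k)$ reads no arc and has the predecessors $\mathsf{arc}(i,k)$ and $\mathsf{left}(i,k-1)$.
\item $\mathsf{right}(i,k)$ reads no arc and has the predecessors $\mathsf{arc}(i,k)$ and $\mathsf{right}(i,k+1)$.
\item $\mathsf{arc}(i,k)$ reads $a$. If $a$ is not free, it has no predecessors. If $a$ is free and is the $h$-th arc at its other end $j$, the predecessors are $\mathsf{left}(j,h-1)$ and $\mathsf{right}(j,h+1)$.
\end{itemize}
For a free arc $a$ as above, the $\mathsf{arc}$-slots that can follow $\mathsf{arc}(i,k)$ next on a walk in $G_f$ are exactly the $\mathsf{arc}(j,h')$ with $h'\ne h$. Every cycle of $G_f$ contains an $\mathsf{arc}$-slot. So $G_f$ has a cycle if and only if there is a closed undirected walk on free arcs that never returns along the arc just used. This happens if and only if the free arcs contain a cycle.

To prove that the scheme is safe, let $U$ be closed for a flow $f$. Let $\Phi$ be the face of the polytope on which every non-free arc read by $U$ is fixed to its value in $f$. We claim that every point of $\Phi$ agrees with $f|U$. We argue by induction along the acyclic graph that $G_f$ induces on $U$. Let $\mathsf{arc}(i,k)\in U$ read a free arc $a$ with other end $j$. All other arcs at $j$ are read by slots reachable from its predecessors, so their values are determined. The balance constraint at $j$ then determines the value on $a$.

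Hence the points of the polytope that agree with $f|U$ are exactly those of $\Phi$. The $\prec$-least point of $\Phi$ is obtained by minimizing linear functions successively, so it is a vertex. It is integral and therefore equals $\best(f|U)$.
\end{proof}

The network structure matters here. Add the single equation $\sum_a f_a=1$ to the system of non-negative real circulations. The vertices of the resulting polytope are the scaled directed cycles, and those of negative cost are the negative cycles. Deciding whether a list of negative cycles is incomplete is NP-complete~\cite{Khachiyan}. So the $K$ best vertices of this polytope cannot be found in time polynomial in $K$ and the input length unless $\mathrm{P}=\mathrm{NP}$.

\section{Conclusion}

The acyclic integer flows of a network can be listed in output-polynomial time, although deciding whether a partial flow extends to one of them is NP-complete. Under conservative costs, the $K$ best are found in time $K^{1+\varepsilon}$ times a polynomial, for every fixed $\varepsilon>0$. The same holds for tree solutions under arbitrary linear costs. Both results rest on a small family of parts that can be fixed safely and recognized in every solution containing them.

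We have not obtained polynomial delay for acyclic flows of unbounded value, since the degree of our polynomial grows like $\log_2(1/\varepsilon)$. It remains open whether this growth can be avoided, and whether output-polynomial time and polynomial space can be achieved together in that case.

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The problem is clearly in NP. Given a digraph $D_0$ with distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$~\cite{FHW}. Add nodes $s,r,t$ and the arcs
\[
(s,r),\quad(s,s_1),\quad(t_1,r),\quad(r,s_2),\quad(r,t),\quad(t_2,t).
\]
All capacities are $1$, and the prescribed path consists of $(s,r)$ and $(r,s_2)$.

Suppose that the two disjoint paths exist. Together with the six new arcs they form a flow. It is acyclic, because its nodes can be ordered as $s$, the first path, $r$, the second path, $t$.

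Conversely, consider an acyclic flow that uses $(r,s_2)$. It saturates the four arcs at $s$ and $t$, and the balance at $r$ forces it to use $(t_1,r)$. Within $D_0$, it thus decomposes into two paths from $\{s_1,s_2\}$ to $\{t_1,t_2\}$. Its support contains no path from $s_2$ to $t_1$, as this would close a cycle through $r$. So the two paths join $s_1$ to $t_1$ and $s_2$ to $t_2$. They are node-disjoint, since a common node would again give a path from $s_2$ to $t_1$.
\end{proof}

\end{document}
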